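# Critical gain ratios for bistability in binary neural networks with weak and strong synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the binary-unit networks of Shi, Zeraati, Levina and Engel, excitatory input raises the activation rate of a unit with gain $\beta_1$ and lowers its deactivation rate with gain $\beta_2$. Those authors classify operating regimes by a mean-field curve. We ask whether connectivity can change the regime, and find two sharp thresholds. With bounded total input weight and vanishing individual weights, the global correlation timescale can diverge, for suitable fixed intrinsic rates, exactly when $\beta_2>2\beta_1$. With arbitrary excitatory connectivity, it can diverge exactly when $\beta_2>\beta_1$. For every $\beta_2>\beta_1$ and sufficiently low spontaneous rates, one strong synapse per unit suffices. On the square lattice, we obtain a finite-range, translation-invariant network with two stationary states throughout an interval of inputs, and with a timescale exponential in the side length. This happens even at gain ratios for which the mean-field curve is concave. The proof rests on an exact equation for the activity of a chain of strong synapses.

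## I. Introduction

Cortical activity stays correlated for much longer than the time constant of one neuron, and its timescales differ between areas [1]. Networks of stochastic binary units are a standard setting for relating such timescales to circuit properties [2].

Shi, Zeraati, Levina and Engel [3] studied these networks on the ring and the square lattice. With linear interactions, the slowest, or global, timescale does not depend on the connectivity radius. With nonlinear interactions, they distinguished operating regimes through a mean-field equation. Their model has separate gains $\beta_1$ and $\beta_2$ for activation and deactivation, and the mean-field equation can be bistable only if $\beta_2$ exceeds $\beta_1$ by a sufficient margin.

That equation sees the connectivity only through the total input weight. Cortical connectivity, however, combines a few strong synapses with many weak ones [4]. Simulations and approximate theories show that strong synapses can support self-sustained activity in spiking networks [5–7]. On the rigorous side, Toom's theorem gives bistability on open parameter sets for rules that already correct errors [8–10]. Lake and Ro [11] designed rules whose order is missed by mean-field theory, with proofs for synchronous updates and numerical evidence for asynchronous ones. Bounds on relaxation that hold on all graphs are known for certain reversible ferromagnets [12]. These results do not tell us which units of Ref. [3] can be made bistable by wiring them appropriately.

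We answer this question in terms of the gains. Among networks with weak synapses and bounded total weight, the critical value of $\beta_2/\beta_1$ is $2$. Among all excitatory networks, it is $1$. Below each threshold we bound the timescale for all admissible intrinsic rates. Above it, we prove bistability for sufficiently low spontaneous rates.

Section II defines the models. Section III analyzes a chain of strong synapses and adds long-range connectivity to it. Section IV constructs bistable two-dimensional networks of finite range. Section V proves the matching upper bounds.

## II. Network models

### A. Units and connectivity

Unit $i$ has state $S_i\in\{0,1\}$ and transition rates

$$
\omega(0\to1)=\alpha_1+\beta_1F(h_i),\qquad
\omega(1\to0)=\alpha_2-\beta_2F(h_i),
$$

$$
F(h)=1-e^{-h},\qquad h_i=I+\sum_jw_{ij}S_j .
$$

These are the nonlinear rates of Ref. [3], where the gains are written $\beta_1',\beta_2'$. We allow any weights $w_{ij}\ge0$ with $w_{ii}=0$, and any constant input $I\ge0$. We assume $\alpha_1,\beta_1,\beta_2>0$ and $\alpha_2\ge\beta_2$, and put

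$$
\alpha=\alpha_1+\alpha_2,\qquad \delta=\beta_2-\beta_1,\qquad c=\alpha_2-\beta_2 .
$$

We call $\alpha_1$ and $c$ the spontaneous rates.

The dynamics can be built from independent Poisson marks at each unit. Up-marks arrive at rate $\alpha_1+\beta_1$ and down-marks at rate $\alpha_2$. Each carries a label uniform between zero and its arrival rate, and sets the unit to $1$, respectively $0$, if the label is below the corresponding transition rate. Copies driven by the same marks preserve the order of their states and inputs [13]. The total mark rate per unit is $\Lambda=\alpha+\beta_1$.

On lattices of dimension $d=1,2$, let $Q=\{x:0<|x|_\infty\le R\}$, and let $\bar S(x)$ be the average of $S$ over $x+Q$. We use inputs

$$
h_x=JS_{x-e_1}+H(x),\qquad
H(x)=I+\theta_0\bar S(x)+\theta_1\bar S(x+KRe_1)+\theta_1\bar S(x+KRe_2), \tag{1}
$$

with total weak weight $\theta=\theta_0+2\theta_1$. For $K=0$, which is the only case we use in one dimension, $H=I+\theta\bar S(x)$. This is the network of Ref. [3] with one added synapse of weight $J$ per unit. For $K>0$, part of the weak input comes from two displaced patches.

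### B. Mean-field response

A unit with constant input $h$ has mean activity

$$
g(h)=\frac{\alpha_1+\beta_1F(h)}{\alpha-\delta F(h)},\qquad
g'(h)=\frac{(\beta_1\alpha_2+\beta_2\alpha_1)e^{-h}}{(\alpha-\delta+\delta e^{-h})^2}.
$$

Define

$$
g_0=\inf_{h\ge0}\,[g(h)-hg'(h)] .
$$

For $\delta>0$, the slope $g'$ is unimodal, and $g$ is concave exactly when $2\delta\le\alpha$. There are two consequences.

- If $\beta_1<\beta_2\le2\beta_1$, then $2\delta\le\beta_2\le\alpha$. Thus $g$ is concave and $g_0=\alpha_1/\alpha>0$. The mean-field equation $y=g(I+\theta y)$ has one solution for all $I,\theta\ge0$.
- If $\beta_2>2\beta_1$, then at $\alpha_1=c=0$ the curve $g$ starts from zero and is initially strictly convex. Hence $g_0<0$ for all small $\alpha_1,c$.

### C. The global timescale

A network of $n$ units is an irreducible Markov chain. Let $\Sigma=\sum_iS_i$, and define the global timescale from its stationary autocorrelation:

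$$
\frac1{\tau_{\rm global}}=-\limsup_{t\to\infty}\frac1t\ln\operatorname{Cov}\big(\Sigma(0),\Sigma(t)\big).
$$

In the linear model, this is the global timescale of Ref. [3]. Let

$$
D(t)=\mathbb E_{\mathbf 1}\Sigma(t)-\mathbb E_{\mathbf 0}\Sigma(t)
$$

compare the all-active and all-inactive initial states.

**Lemma 1.** *Replacing the covariance by $D(t)$ leaves $\tau_{\rm global}$ unchanged. If the network is translation invariant and $D(t)\ge1$ at some time $t$, then $\tau_{\rm global}\ge t/(Cn)$. Here $C$ depends only on the rate parameters and an upper bound on the inputs $h_i$.*

The proof is in Appendix A.

## III. One-dimensional models

Throughout Secs. III and IV, we assume $\beta_2>\beta_1$.

### A. A chain of strong synapses

Consider the chain on $\mathbb Z$ with inputs $h+JS_{i-1}$, where $h$ is constant. Put $u=e^{-h}$ and $q=e^{-J}$. Its transition rates are reproduced by four kinds of updates:

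| Update | Rate |
|---|---|
| $S_i\leftarrow0$ | $r_0=c+\beta_2qu$ |
| $S_i\leftarrow1$ | $r_1=\alpha_1+\beta_1(1-u)$ |
| $S_i\leftarrow S_{i-1}$ | $r_2=\beta_1(1-q)u$ |
| $S_i\leftarrow S_iS_{i-1}$ | $r_3=\delta(1-q)u$ |

We trace the state of one unit backward in time, as in Harris's duality [14]. It is the product of the states in a finite set. An update of type 1 removes a member of the set, type 2 moves it left, and type 3 adds its left neighbor. An update of type 0 decides that the product is zero.

The product is therefore undecided after time $t$ with probability at most $e^{-r_0t}$. For finite $J$, the chain converges to a unique stationary state. Its mean activity $G(h)$ is the probability that the set empties before meeting a type-0 update. The function $G$ is nondecreasing, and $G=g$ when $J=0$.

Write $p_j=r_j/(r_0+r_1+r_2+r_3)$. Summing over the sequences of updates that empty the set gives

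$$
G=\sum a_{n_1n_2n_3}\,p_1^{n_1}p_2^{n_2}p_3^{n_3}. \tag{2}
$$

The coefficients are nonnegative, do not depend on the rates, and are bounded by the multinomial coefficients. They vanish unless $n_1\le n_3+1$. Hence the series converges for complex $p_j$ whenever

$$
|p_1|/v+|p_2|+v|p_3|<1\quad\text{for some }v\ge1 .
$$

Take $v=1$ for $u>0$ and $v=2$ near $u=0$. For finite $J$, this shows that $G$ is jointly analytic in $(u,\alpha_1,c)$ near $[0,1]\times[0,\infty)^2$. In particular, $G'(h)\to0$ as $h\to\infty$.

### B. An exact equation for the mean activity

Bistability will follow from a condition on the shape of $G$:

> **(S)** The maximum of $G'$ on $[0,\infty)$ is attained at some $h_*>0$ with $h_*G'(h_*)>G(h_*)$.

**Proposition 2.**

*(a) For every $\beta_2>\beta_1$, there are $J<\infty$ and $c_0>0$ such that (S) holds whenever $0<\alpha_1\le c_0$ and $0\le c\le c_0$.*

*(b) If $g_0<0$, then (S) holds with $J=0$.*

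*Proof.* For (b), the function $g-hg'$ has derivative $-hg''$. It is therefore smallest at the maximum of $g'$. It is negative there and positive at zero, which gives (S).

For (a), divide all rates by $r_2$ and put

$$
\varepsilon=\frac{r_1}{r_2},\qquad \nu=\frac{r_0}{r_2},\qquad
\rho=\frac{\beta_1}{\beta_2},\qquad
\chi=\sum_{j\ge1}j\rho^j=\frac{\rho}{(1-\rho)^2}.
$$

Unit $i$ now activates at rate $\varepsilon+S_{i-1}$ and deactivates at rate $\nu+\rho^{-1}(1-S_{i-1})$. This is a one-sided biased voter model with spontaneous flips.

Let $Z_j$ count the inactive units among $1,\dots,j$. We apply the generator $\mathcal L$ to $\rho^{Z_j}$, which is the duality function of the biased voter model [15]. The neighbor terms telescope:

$$
\mathcal L\rho^{Z_j}
=(\rho^{-1}-1)\rho^{Z_j}\big[\varepsilon Z_j-\rho\nu(j-Z_j)+S_0-S_j\big].
$$

Take any translation-invariant stationary state, with mean activity $m$. Set $k_j=\mathbb E[S_0\rho^{Z_j}]$, so that $k_0=m$. Expand $\mathbb E\rho^{Z_j}$ at each end of the interval, using $\rho^{1-S}=\rho+(1-\rho)S$. Comparing the two expansions gives $\mathbb E[S_j\rho^{Z_j}]=k_{j-1}$. Stationarity then yields

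$$
\boxed{\;k_{j-1}-k_j=\mathbb E\Big[\big(\varepsilon Z_j-\rho\nu(j-Z_j)\big)\rho^{Z_j}\Big].\;} \tag{3}
$$

*Saturation.* First take the limiting parameters $\alpha_1=c=q=0$. Then $\nu=0$ and $\varepsilon=e^h-1$. The series (2) is the activity of the stationary state reached from $\mathbf 0$.

Let $p$ be the probability of the configuration $\mathbf 1$ in this state. By translation invariance, almost every other configuration has infinitely many inactive units to the right of the origin. On such a configuration, $Z_j$ takes every positive integer value. Thus $k_j\to p$, and summing (3) gives

$$
m-p=\varepsilon\,\mathbb E\sum_jZ_j\rho^{Z_j}\ge\varepsilon\chi(1-p).
$$

It follows that $m=1$ at $h_2=\ln(1+1/\chi)$.

Since $h_2<1/\chi$, we can choose $\chi<\chi_1<\chi_2<1/h_2$. The terms of (2) are nonnegative and continuous in the parameters, so their sum is lower semicontinuous. We can therefore fix a finite $J$ and $c_1>0$ such that

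$$
\frac{\chi}{1-q}<\chi_1,\qquad
G(h_2)>\chi_2h_2\quad\text{for }\alpha_1,c\in[0,c_1]. \tag{4}
$$

*Initial slope.* Keep this $J$ and set $\alpha_1=0$, so that $\varepsilon=(e^h-1)/(1-q)$. A unit is inactive if its last update had type 0. These events are independent and have probability $p_0$, which is bounded below for $h\le1$. Therefore

$$
\mathbb E\rho^{Z_j}\le[1-(1-\rho)p_0]^j .
$$

In particular $k_j\to0$, and (3) gives $m/\varepsilon\le\sum_j\mathbb E[Z_j\rho^{Z_j}]$. The right side is bounded as $h\to0$, so $m\to0$ and $Z_j\to j$ in probability. By dominated convergence, it tends to $\chi$. Thus $G(0)=0$ and $G'(0)\le\chi/(1-q)<\chi_1$.

*Location of the largest slope.* By joint analyticity and compactness of $[0,c_1]$, there is $h_1\in(0,h_2)$ such that $G'\le\chi_1$ on $[0,h_1]$ for all small $\alpha_1$. Decreasing $\alpha_1$ further gives $G(h_1)\le\chi_2h_1$.

Together with (4), this shows that $\sigma=\max G'$ exceeds $\chi_2$. It is thus attained at some $h_*>h_1$. The function $\sigma h-G(h)$ is nondecreasing and is positive at $h_1$. It is positive at $h_*$ as well, which proves (S). ∎

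Informally, a pulse of activity shrinks as it travels along the chain, because its rear moves faster than its front. Weak input creates pulses, prolongs them and fuses them. Equation (3) shows that the chain responds superlinearly, even when a single unit does not.

### C. Long-range connectivity

We next feed the activity back through the weak synapses. Two lemmas, proved in Appendices B and C, serve both dimensions. The first selects the weights and four activity levels.

**Lemma 3.** *Assume (S). There are $\theta_0,\theta_1,\zeta>0$, levels $0<\underline y<y_-<y_+<\overline y<1$, and a bounded open interval $\mathcal I\subset(0,\infty)$ such that, for every $I\in\mathcal I$,*

$$
G(I+\theta y)\ge y+2\zeta\qquad(0\le y\le\underline y), \tag{5}
$$

$$
G\big(I+\theta_0y_++\theta_1(y_++\underline y)\big)\ge y_++2\zeta, \tag{6}
$$

$$
G(I+\theta_0y+2\theta_1y_+)\ge y+2\zeta\qquad(\underline y\le y\le y_+). \tag{7}
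$$

*The mirror inequalities also hold. In them, $(0,\underline y,y_+,\zeta)$ is replaced by $(1,\overline y,y_-,-\zeta)$ and all inequalities are reversed.*

The second lemma says that local averages follow $G$. It is a block estimate of the kind used for long-range particle systems [16]. We divide time into steps $[ks,(k+1)s]$, extend the marks to all real times, and hold the initial state fixed at negative times.

**Lemma 4.** *There are $s,b>0$ and integers $p,R_0$, independent of $K$ and $I\in\mathcal I$, with the following property. For $R\ge R_0$, there are events "$(x,k)$ is good" that fail with probability at most $e^{-bR^d}$. Each depends only on marks within distance $2R$ of $x$ during steps $k-p,\dots,k$.*

*Start the network from $\mathbf 1$, and let $(x,k)$ be good with $k\ge0$. If $H\ge h\ge0$ within distance $2R$ of $x$ throughout the preceding $p$ steps, then $\bar S(x)\ge G(h)-\zeta$ throughout step $k$. From $\mathbf 0$, the mirror statement holds for $h\le I+\theta$.*

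**Theorem 5.** *Assume (S), and take $\theta$ and $I\in\mathcal I$ from Lemma 3. There is $b'>0$ such that, for large $R$, the network (1) with $K=0$ on a periodic lattice of side $N\ge2R+1$ satisfies*

$$
\tau_{\rm global}\ge N^{-2d}e^{b'R^d},\qquad d=1,2 .
$$

*Proof.* Equation (7) gives $G(I+\theta y_+)-\zeta\ge y_+$. By Lemma 4 and induction over steps, the network started from $\mathbf 1$ has $\bar S\ge y_+$ everywhere as long as all pairs $(x,k)$ are good. The network started from $\mathbf 0$ likewise has $\bar S\le y_-$.

The probability of a failure by time $t$ is at most $N^d(t/s+1)e^{-bR^d}$. Take $t$ to be a small constant times $N^{-d}e^{bR^d}$. If $t<1$, the claim follows instead from Lemma 1 at time $1$, where $D(1)\ge N^de^{-\Lambda}\ge1$. Otherwise $D(t)\ge N^d(y_+-y_-)/2\ge1$, and Lemma 1 at time $t$ gives the claim. ∎

The independence of $\tau_{\rm global}$ from $R$ in the linear model thus gives way to exponential growth.

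## IV. Two-dimensional models

Theorem 5 needs $R$ to grow with $N$. In two dimensions, the displaced patches remove this requirement. They erode a droplet of either phase, as in Toom's north-east-center rule.

**Theorem 6.** *Assume (S), and take the weights and interval of Lemma 3. There are $K$ and $R_1$ such that, for every fixed $R\ge R_1$ and every $I\in\mathcal I$, the network (1) has the following properties.*

*(a) On $\mathbb Z^2$, it has two stationary states with different mean activities.*

*(b) On the $N\times N$ torus, $\tau_{\rm global}\ge e^{b''N}$ for some $b''>0$ and all large multiples $N$ of $R$.*

### A. Erosion of droplets

Start from $\mathbf 1$. Divide the lattice into $R\times R$ blocks indexed by $z$, and call $(z,k)$ good if all its sites are good at step $k$. Let $m(z,k)$ be the infimum of $\bar S$ over block $z$ during step $k$.

Suppose that, during the preceding $p$ steps, $m$ is at least $y$, $y'$ and $y''$ within block distance $2$ of $z$, $z+Ke_1$ and $z+Ke_2$, respectively. If $(z,k)$ is good, Lemma 4 gives

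$$
m(z,k)\ge G(I+\theta_0y+\theta_1y'+\theta_1y'')-\zeta . \tag{8}
$$

Put

$$
L=\lceil1/\zeta\rceil,\qquad U=pL,\qquad K=17U,\qquad M=2U(K+2).
$$

None of these depends on $R$. Period $j$ consists of the steps $(j-1)U\le k<jU$. Set $X(z,j)=1$ if $m(z,k)\ge y_+$ during the last $p$ steps of period $j$, and $X(z,j)=0$ otherwise. Then $X(\cdot,0)=1$.

Within the box $|z|_\infty\le M$, define

$$
A_1=\{z_1\le4U\},\qquad A_2=\{z_2\le4U\},\qquad A_3=\{z_1+z_2\ge9U\}.
$$

Let $O(z,j)$ indicate that all blocks within distance $M$ of $z$ are good throughout periods $j-1$ and $j$. We claim that

$$
X(z,j)\ge O(z,j)\,\max_{i=1,2,3}\ \min_{z'\in A_i}X(z+z',j-1). \tag{9}
$$

Take $z=0$. Each application of (8) looks at distance at most $K+2$, so only blocks within distance $M$ matter over two periods. We may therefore argue as if all blocks were good and the $A_i$ were full half-planes.

*Background.* By (5) and (8), a uniform lower bound on $m$ rises by $\zeta$ every $p$ steps until it reaches $\underline y$. Hence $m\ge\underline y$ during the last $p$ steps of period $j-1$ and throughout period $j$. For $j=1$, this uses $m=1$ during period $0$.

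*Persistence.* Suppose $X(\cdot,j-1)=1$ on one of the half-planes. Each of them is mapped into itself by at least one of the translations $Ke_1$, $Ke_2$. By (6) and (8), the bound $m\ge y_+$ persists while the defining threshold retreats by at most $4$ per step. For $A_1$ and $A_2$, the origin remains covered for all $U$ steps.

*Advance.* For $A_3$, persistence leaves $m\ge y_+$ on $\{z_1+z_2\ge K-4U\}$ throughout period $j$. Both displaced patches therefore have activity at least $y_+$ at every $z$ with $z_1+z_2\ge4-4U$. By (7), (8) and induction on $l=1,\dots,L$,

$$
m\ge\min(\underline y+l\zeta,\ y_+)\quad\text{on }\{z_1+z_2\ge4l-4U\}
$$

once $(l-1)p$ steps of period $j$ have elapsed. Taking $l=L$ gives $X(0,j)=1$. This proves (9).

### B. Stability against fluctuations

The field $O$ has a dependence range bounded independently of $R$, and $\mathbb P(O=0)\to0$ as $R\to\infty$. By the domination theorem of Liggett, Schonmann and Stacey [17], it dominates an independent Bernoulli field $O'$ whose density tends to one. This holds uniformly on the plane and on tori.

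Define $Y$ by equality in (9), with $O'$ in place of $O$ and $Y(\cdot,0)=1$. Then $X$ stochastically dominates $Y$. Let $a_j=\mathbb P(Y(0,j)=1)$ on the plane.

We use two published results. They concern a nonconstant monotone rule with independent noise, started from $\mathbf 1$. Their hypothesis is that the convex hulls of the sets whose activity forces output $1$ have empty intersection.

1. As the noise tends to zero, $\inf_ja_j\to1$ [8, Theorems 5 and 6].
2. For sufficiently small noise, $a_j$ converges exponentially fast [18, Theorem 1]. The additional decoupling assumption of Ref. [18] holds here with constant zero, because the transition probabilities depend only on the output of the rule.

The hypothesis holds because $z_1+z_2\le8U$ on the intersection of the first two half-planes.

Now $\mathbb E_{\mathbf 1}S_x(jUs)\ge y_+a_j$. The mirror argument gives $\mathbb E_{\mathbf 0}S_x(jUs)\le y_-+1-a_j$. For large $R$, these differ by at least $3(y_+-y_-)/4$, uniformly in $j$. By monotonicity, the laws started from $\mathbf 1$ and $\mathbf 0$ converge to stationary states [13]. This proves Theorem 6(a).

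On the torus, put $l=\lfloor N/(3MR)\rfloor$ and extend $O'$ to negative times. Let $Y^{l}(z,j)$ be the value obtained by starting from $\mathbf 1$ at time $j-l$. For large $N$, dependence cones of depth $l+1$ do not wrap around the torus. Since $Y^{l+1}\le Y^l$,

$$
\mathbb P\big(Y^l(z,j)\ne Y^{l+1}(z,j)\big)=a_l-a_{l+1}\le Ce^{-b_1l}.
$$

If the two fields agree at all $z$ and all $1\le j\le j_0$, then $Y^l$ obeys the same recursion as $Y$. Thus $Y\ge Y^l$ up to time $j_0$, and

$$
\mathbb P(Y(z,j_0)=1)\ge a_l-CN^2j_0e^{-b_1l}.
$$

Take $j_0=\lfloor e^{b_1l/2}\rfloor$. Together with the mirror bound, this gives $D(j_0Us)\ge N^2(y_+-y_-)/2$ for large $N$. Lemma 1 proves Theorem 6(b). ∎

## V. Operating regimes with bounded timescales

### A. $\beta_2\le\beta_1$

For $\beta_2<\beta_1$, Ref. [3] predicts from mean-field theory that input shortens the global timescale. Additive duality [14] shows that it cannot lengthen it on any network.

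**Proposition 7.** *If $\beta_2\le\beta_1$, then on every finite network $\tau_{\rm global}$ is nonincreasing in $I$, and*

$$
\tau_{\rm global}\le\frac1{\alpha_1+\beta_1F(I)} .
$$

*Proof.* At an update of unit $i$, select each $j$ independently with probability $F(w_{ij})$, and draw a bit $B$ with mean $F(I)$. Let $Z$ be the maximum of $B$ and the selected states. Then $\mathbb P(Z=1\mid S)=F(h_i)$. The dynamics consists of the updates

$$
S_i\leftarrow1,\qquad S_i\leftarrow0,\qquad S_i\leftarrow Z,\qquad S_i\leftarrow\max(S_i,Z),
$$

at rates $\alpha_1$, $c$, $\beta_2$ and $\beta_1-\beta_2$.

Traced backward, $S_i(t)$ is the maximum of the initial states over a random set, unless that set meets a reset to $1$ or a bit $B=1$. The two extreme copies differ at $i$ exactly when the set is nonempty and has met neither.

Raising $I$ only adds bits equal to $1$, so $D(t)$ cannot increase. A nonempty set meets a reset or such a bit at rate at least $\alpha_1+\beta_1F(I)$. Lemma 1 completes the proof. ∎

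### B. $\beta_2>\beta_1$ with weak synapses

**Theorem 8.** *Fix rate parameters with $\beta_2>\beta_1$ and $g_0>0$, and fix $\Theta<\infty$. There is $w_0>0$ such that every finite network with $\max_i\sum_jw_{ij}\le\Theta$ and $\max_{ij}w_{ij}\le w_0$ satisfies, for all $I\ge0$,*

$$
\tau_{\rm global}\le\frac{2}{g_0(\alpha-\delta)} .
$$

*If $\beta_2\le2\beta_1$, this bound is at most $4/\alpha_1$.*

The proof is in Appendix D. It needs no symmetry or spatial structure. Conversely, if $g_0<0$, Theorems 5 and 6 apply with $J=0$. For weak synapses, the sign of $g_0$ therefore decides whether the timescale can diverge, apart from the borderline $g_0=0$.

Combining these results with Sec. II B gives both thresholds.

**Corollary 9.** *Fix $\beta_1,\beta_2>0$.*

*(a) There exist fixed $\alpha_1>0$, $\alpha_2\ge\beta_2$, $I\ge0$ and a sequence of excitatory networks with $\tau_{\rm global}\to\infty$ if and only if $\beta_2>\beta_1$.*

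*(b) Such a sequence exists with bounded total input weights and $\max_{ij}w_{ij}\to0$ if and only if $\beta_2>2\beta_1$.*

## VI. Discussion

The operating regime of these networks is not determined by the units and their total input weight. The clearest case is $\beta_1<\beta_2\le2\beta_1$ with low spontaneous rates. There, the network of Theorem 6 with its strong synapses removed has $\tau_{\rm global}\le4/\alpha_1$ for large $R$, at every input. Restoring one synapse per unit produces two phases and a timescale exponential in $N$.

The mean-field curve $g$ misses this because it treats a strong binary input as a constant one. The mechanism differs from the fluctuation-stabilized order of Ref. [11], which is absent when spins are treated as independent. Here, treating units as independent but keeping the strong input binary already suggests a convex response. Equation (3) establishes a superlinear response with all correlations retained.

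Our results have three limitations. The required $J$ and $R$ are not explicit. The phases are constructed near a cusp, so the proved gap between their activities may be small. Finally, for $\beta_1<\beta_2\le2\beta_1$, we prove bistability only for small $\alpha_1$ and $c$. Finding the largest spontaneous rates that some wiring can tolerate remains open.

## Appendix A: Correlations and memory of the initial state

We prove Lemma 1. Let $P_t$ be the transition semigroup, $\pi$ the stationary law and $\omega_i$ the flip rate of unit $i$. Write $\Delta_if$ for the change in $f$ when $S_i$ goes from $0$ to $1$.

The function $f=P_t\Sigma$ is increasing and has oscillation $D(t)$. Hence $\operatorname{Cov}_\pi(\Sigma,f)\le nD(t)$. Differentiating $\mathbb E_\pi[P_vf\,P_v\Sigma]$ in $v$ gives the standard formula

$$
\operatorname{Cov}_\pi(\Sigma,f)=\int_0^\infty\sum_i\mathbb E_\pi\big[\omega_i\,\Delta_iP_vf\,\Delta_iP_v\Sigma\big]\,dv .
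$$

Restricting the monotone coupling to the event of no marks gives $\Delta_iP_vf\ge e^{-n\Lambda v}\Delta_if$, and likewise for $\Sigma$. All $\pi(S)\omega_i(S)$ are positive. The covariance is therefore at least a positive, time-independent multiple of $D(t)$. This proves the first assertion.

Now assume translation invariance. Some edge of the cube has $\Delta_jP_v\Sigma\ge D(v)/n$. By translation, there is such an edge for every $j$.

The coupled extreme copies differ at time $t$ with probability at least $D(t)/n$. Choose a unit $j$ at which they differ. With probability at least $e^{-C'n}$, during the next unit of time, $j$ receives no mark and every other unit is reset to its value on that edge. Here we use the lower bounds $\alpha_1$ and $\beta_2e^{-\max h_i}$ on the two transition rates. Thus

$$
D(t+1+v)\ge e^{-Cn}D(t)D(v).
$$

If $D(t)\ge1$, iteration gives $1/\tau_{\rm global}\le Cn/(t+1)$. ∎

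## Appendix B: Choice of the weak weights

We prove Lemma 3. Put $y_*=G(h_*)\in(0,1)$ and $\sigma=G'(h_*)$. Since $G$ is analytic and not affine, and $\sigma$ is its largest slope,

$$
\Psi(v):=G(h_*+v)-y_*-\sigma v=-\gamma v^k(1+O(v))
$$

with $\gamma>0$ and odd $k\ge3$. Moreover, $\Psi$ is nonincreasing. Hence $-\Psi(v)/v^k\ge\gamma'>0$ on $[-h_*,2/\sigma]$.

Take $\vartheta=0.2$ if $k=3$, and $\vartheta=0.3$ otherwise. For small $\mu>0$, set

$$
\theta=\frac{1+\mu}{\sigma},\qquad \theta_1=\frac{\vartheta\mu}{\sigma},\qquad
I=h_*-\theta y_*,\qquad t=\Big(\frac{\sigma\mu}{\gamma}\Big)^{1/(k-1)} .
$$

Condition (S) ensures that $I>0$. Write $y=y_*+\sigma t\xi$, and similarly for $y',y''$. As $\mu\to0$, uniformly on compact sets,

$$
\frac{G(I+\theta_0y+\theta_1y'+\theta_1y'')-y}{\sigma\mu t}
\longrightarrow(1-2\vartheta)\xi+\vartheta(\xi'+\xi'')-\xi^k . \tag{B1}
$$

Place $\underline y,y_-,y_+,\overline y$ at $\xi=-1.05,\,-0.7,\,0.7,\,1.05$. We check that the three required expressions are positive.

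- For (5), the limit is $\xi-\xi^k>0$ on $\xi\le-1.05$. With $v=t\xi$, the exact numerator is $\Psi((1+\mu)v)+\sigma\mu v$. It is positive whenever $y\ge0$, $\xi<0$ and $|\xi|^{k-1}>\gamma/\gamma'$. So (B1) is needed only on a fixed compact set.
- For (6), the limit is $0.7-1.75\vartheta-0.7^k$. It equals $0.007$ for $k=3$, and exceeds $0.006$ for $k\ge5$.
- For (7) with $k=3$, the limit is $0.6\xi+0.28-\xi^3$. It is at least $0.28-2(0.2)^{3/2}>0$ on $[-1.05,0.7]$. With $k\ge5$, it is $0.4\xi+0.42-\xi^k$, which is also positive there.

The limit (B1) is odd, and the bound on $\Psi$ is two-sided, so the mirror expressions are negative. Fix a small $\mu$. Compactness and continuity then give the margin $2\zeta$ and the interval $\mathcal I$. ∎

## Appendix C: Local averages

We prove Lemma 4. Choose a finite grid in $[0,\sup\mathcal I+\theta]$, including both endpoints, such that $G$ changes by at most $\zeta/4$ between neighboring grid points. Take $s=\zeta/(8\Lambda)$.

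For a grid value $h$, run the chain with input $h$ on the sites $x-\ell e_1,\dots,x$, using the marks of the network during $[(k-p)s,ks]$. Let $\eta_h^-(x,k)$ be its final state at $x$ when the initial state and left boundary are zero. Define $\eta_h^+(x,k)$ in the same way with ones.

The chain converges to its stationary state, and only finitely many sites influence $x$ in finite time. We can thus choose $p$, and then $\ell$, so that both means are within $\zeta/4$ of $G(h)$ for every grid value. Take $R\ge\ell$.

Call $(x,k)$ good if both of the following hold:

1. For every grid value $h$, the averages of $\eta_h^\pm(\cdot,k)$ over $x+Q$ are within $\zeta/2$ of $G(h)$.
2. At most a fraction $\zeta/4$ of the sites in $x+Q$ receive a mark during step $k$.

Each average depends on the independent mark processes of at most $(\ell+1)|Q|$ sites. Changing one process changes it by at most $(\ell+1)/|Q|$. The bounded-differences inequality gives failure probability at most $e^{-bR^d}$ for large $R$.

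Suppose $H\ge h$ as in the lemma, and round $h$ down to the grid. Monotonicity gives $S(ks)\ge\eta_h^-(\cdot,k)$ on $x+Q$. If $k<p$, begin this comparison at time zero, when $S=\mathbf 1$. Rounding, condition 1 and condition 2 cost at most $\zeta/4$, $\zeta/2$ and $\zeta/4$. The mirror statement uses $\eta_h^+$ and rounding upward. ∎

## Appendix D: Networks with weak synapses

We prove Theorem 8. We first show that the mean-field flow contracts, by a concavity argument as in Ref. [19]. We then compare generators, as in Ref. [20], but in a norm that controls influences [13]. All constants are independent of the network and of $I$.

**Contraction of the flow.** Let $W=(w_{ij})$, $\kappa=g_0(\alpha-\delta)$ and $r(h)=\alpha-\delta F(h)$. Let $\Phi_t$ be the flow of

$$
V_i(x)=r(h_i)\,[g(h_i)-x_i]=\alpha_1-\alpha x_i+(\beta_1+\delta x_i)F(h_i),\qquad h=I+Wx .
$$

It preserves $[0,1]^n$ and is order preserving on $[0,\infty)^n$. By Brouwer's theorem, it has a fixed point $x^*$, and $g_0\le x_i^*\le1$.

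The definition of $g_0$ makes $[g(I+\lambda(Wx^*)_i)-g_0]/\lambda$ nonincreasing in $\lambda>0$. Hence

$$
V(\lambda x^*)\le-\kappa(\lambda-1)x^*\qquad(\lambda\ge1),
$$

with the reverse inequality for $0\le\lambda\le1$. So $(1+e^{-\kappa t}/g_0)x^*$ is a supersolution and $(1-e^{-\kappa t})x^*$ is a subsolution. This gives $|\Phi_t(x)-x^*|_\infty\le e^{-\kappa t}/g_0$ on the cube. Differentiation at $\lambda=1$ also gives $V'(x^*)x^*\le-\kappa x^*$.

Along every trajectory, the Jacobian is bounded entrywise by

$$
B(t)=V'(x^*)+Ce^{-\kappa t}(\mathrm{Id}+W).
$$

Both matrices have nonnegative off-diagonal entries, and $B(t)x^*\le(-\kappa+C'e^{-\kappa t})x^*$. Comparison with the linear system defined by $B(t)$ yields

$$
\sum_j\sup_x|\partial_j\Phi_t^i(x)|\le C_1e^{-\kappa t}. \tag{D1}
$$

**Second derivatives.** Fix $T$. On smooth functions on the cube, use the submultiplicative norm

$$
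|f|_*=\sup|f|+\sum_j\sup|\partial_jf|.
$$

Write $x^i=\Phi_t^i$ and $h^i=I+(W\Phi_t)_i$, for $t\le T$. By (D1), the functions $x^i$, $F(h^i)$, $F'(h^i)$ and $F''(h^i)$ have bounded norm. Gronwall's inequality, applied to

$$
\frac d{dt}\partial_kx^i=-r(h^i)\,\partial_kx^i+(\beta_1+\delta x^i)F'(h^i)\,\partial_kh^i ,
$$

gives $|\partial_kx^i|_*\le E_{ik}$, where $E=e^{CT(\mathrm{Id}+W)}$. The matrices $E$ and $WE$ have row sums at most $C_T$. Since they commute with $W$,

$$
|\partial_kh^i|_*\le(WE)_{ik}=(EW)_{ik}\le C_Tw_0 .
$$

The derivative $\partial_k^2x^i$ solves the same linear equation, with zero initial value and source

$$
2\delta F'(h^i)\,\partial_kx^i\,\partial_kh^i+(\beta_1+\delta x^i)F''(h^i)(\partial_kh^i)^2 .
$$

Each term contains one factor of size at most $C_Tw_0$ and another that is summable over $k$. A second application of Gronwall's inequality gives

$$
\max_i\sum_k|\partial_k^2\Phi_t^i|_*\le C_Tw_0 . \tag{D2}
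$$

**Comparison with the network.** For functions on $\{0,1\}^n$, put $\|f\|=\sum_j\max|\Delta_jf|$, and let $a(t)=\max_i\|P_tS_i\|$. Couple two copies that initially differ at $j$. They differ at $i$ at time $t$ with probability $\Delta_jP_tS_i$. Therefore

$$
\|P_tf\|\le a(t)\|f\|,
$$

and $a$ is submultiplicative. The Lipschitz bound on $V$ gives $\Delta_jP_tS_i\le(e^{Ct(\mathrm{Id}+W)})_{ij}$, so $a(t)\le C_T$ for $t\le T$.

At a vertex of the cube, $V_k(S)=\omega_k(S)(1-2S_k)$. Since $\partial_t\Phi_t^i=V\cdot\nabla\Phi_t^i$, Taylor's formula gives

$$
(\mathcal L-\partial_t)\Phi_t^i(S)
=\sum_k\omega_k(S)\int_0^1(1-v)\,\partial_k^2\Phi_t^i\big(S+v(1-2S_k)e_k\big)\,dv .
$$

Both $\max\omega_k$ and $\|\omega_k\|$ are bounded. By (D2), this expression has seminorm at most $C_Tw_0$. Now

$$
P_TS_i-\Phi_T^i=\int_0^TP_{T-t}(\mathcal L-\partial_t)\Phi_t^i\,dt ,
$$

so (D1) gives $a(T)\le C_1e^{-\kappa T}+C_Tw_0$.

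Choose $T$ large, and then $w_0$ small, so that $a(T)\le e^{-\kappa T/2}$. Then $D(t)\le na(t)\le Cne^{-\kappa t/2}$, and Lemma 1 gives $\tau_{\rm global}\le2/\kappa$. For $\beta_2\le2\beta_1$, we have $g_0=\alpha_1/\alpha$ and $\alpha-\delta\ge\alpha/2$, so $2/\kappa\le4/\alpha_1$. ∎
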